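# How many episodes does a mean-field critic need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Actor-critic methods for mean-field control rely on the Lions derivative of the value function. We determine the cost of learning it from trajectories of a representative agent. For models with $s\ge2$ bounded derivatives in dimension $d$, the minimax $L^1$ error after $N$ episodes is of order
$$N^{-\frac{s-1}{2s+d+2d/(d+2)}}.$$
The term $2d/(d+2)$ is absent from the classical nonparametric rate and is due to the interaction. We also find, up to constants, the number of episodes needed for the policy gradient of an actor with $D$ parameters. It grows like $D^2$ up to an explicit threshold and like $D$ beyond it. The lower bounds allow adaptive exploration and restarts of the population, and are attained by a stratified particle algorithm.

## 1 Introduction

In *mean-field control*, a planner chooses one policy for a continuum of agents whose dynamics and costs depend on their common distribution, see [5]. A change of policy affects an agent through its own actions and through the displacement of the population. The second effect is described by the *Lions derivative* of the value function.

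Frikha, Germain, Laurière, Pham and Song [9] extended the continuous-time policy gradient of [12] to this setting. Their formula contains an additional term $\mathcal H_\theta[V]$, which pairs $\partial_\mu V$ with the sensitivity of the coefficients to the policy. Their algorithms observe one agent per episode and have no simulator of the population law. When the action enters the drift in a known additive way, the additional term can be computed from the critic [9, Remark 3.3]. This leaves open how accurately any critic can know $\partial_\mu V$ after $N$ such episodes.

Further gradient formulas and algorithms appear in [3, 7, 16]. In discrete time, error bounds are known for estimators that perturb the population. They concern finite state spaces [11, 15], or continuous states after projection on a fixed family of Gaussian mixtures [11]. An exponential lower bound for global optimisation in tabular Lipschitz models is proved in [10], and nonparametric estimation of uncontrolled McKean-Vlasov models is studied in [4, 8]. In finite dimension, derivative estimation and optimisation from noisy values have an extensive minimax theory [1, 13, 14, 17, 19, 21]. To our knowledge, no minimax rate was known for a Lions derivative.

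We obtain this rate for every dimension and every integer smoothness $s\ge2$, with no logarithmic gap. To probe the value function on a fine scale, a learner would like to concentrate the population near a few points. We construct smooth models in which the unknown interaction switches off when the population becomes congested, and show that this obstruction is the worst possible. The same construction gives the sharp cost of the policy gradient as a function of the size of the actor.

We borrow several tools: Assouad's method [20], simultaneous perturbation and higher-order finite differences [17, 18], and stratified sampling [2]. Our bias expansion is in the spirit of the extrapolation of empirical measures in [6]. Here it has to hold for stratified samples and without losing a derivative.

Section 2 describes the models and the observations. Section 3 states the main results and the algorithm, and Section 4 treats non-degenerate noise. The lower bounds are proved in Appendix A and the upper bounds in Appendix B.

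**Notations.** We fix $T>0$ and integers $d\ge1$, $s\ge2$, and set
$$d_*=\frac{2d}{d+2}.$$
Positive constants $c,C$, including those implicit in $\asymp$ and $O(\cdot)$, depend only on $(d,s,T)$. We write $\mathbb T=\mathbb R^d/\mathbb Z^d$, $\langle\varphi,\mu\rangle=\int\varphi\,d\mu$, and $\mathrm{Leb}$ for the uniform law on $\mathbb T$. The $\ell^p$ norm is $|\cdot|_p$, with $|\cdot|=|\cdot|_2$. Total variation and relative entropy are normalised so that $\mathrm{TV}^2\le\mathrm{KL}/2$. For a signed measure of mass zero, $\|\xi\|=\sup\{\langle\varphi,\xi\rangle:|\nabla\varphi|\le1\}$.

For a function $h(x,\mu)$, we denote by $\delta^jh(x,\mu)(v_1,\dots,v_j)$ its $j$-th linear functional derivative, so that $\partial_\mu h=\nabla_v\delta h$. The iterated Lions derivatives and their spatial derivatives are
$$\partial_x^{\gamma_0}\partial_{v_1}^{\gamma_1}\cdots\partial_{v_j}^{\gamma_j}\delta^jh,\qquad j\ge0,\quad|\gamma_1|,\dots,|\gamma_j|\ge1,$$
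and their *order* is $\sum_{i\ge0}|\gamma_i|$, as in [6]. We call $h$ smooth if they all exist and are continuous. We write $\|h\|_k$ for the largest sup norm of those of order at most $k$, taken componentwise.

## 2 Episodic formulation of the learning problem

Consider the dynamics and the cost
$$dX_t=\big(b(X_t,\mathbb P_{X_t})+\alpha_t\big)dt+\sigma(X_t,\mathbb P_{X_t})\,dW_t,\tag{2.1}$$
$$\mathbb E\Big[\int_0^T\big(f(X_t,\mathbb P_{X_t})+\tfrac12|\alpha_t|^2\big)dt+g(X_T,\mathbb P_{X_T})\Big].$$
The coefficients are periodic, and laws are taken on $\mathbb T$.

The actor is Gaussian with a fixed covariance and mean $m_\theta=\sum_{j\le D}\theta_jw_j$. The *features* $w_j:[0,T]\times\mathbb T\to\mathbb R^d$ are smooth, known, and normalised by
$$\sum_{j\le D}|w_j|\le1.\tag{2.2}$$
After averaging over the actions as in [9], this policy acts as $\alpha_t=m_\theta(t,X_t)$. Its variance and entropy only add a constant to the cost, which we drop. We denote the cost by $J(\theta)$, for a given initial law $\mu_0$.

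The current policy is $\theta=0$, and $(\mu_t)$ is its flow of laws. Let $U(t,\mu)$ be its expected cost on $[t,T]$ when $X_t\sim\mu$. In terms of the value function $V$ of [9], $U(t,\mu)=\langle V(t,\cdot,\mu),\mu\rangle$.

**Assumption 2.1.**

(i) The functions $b,\sigma,f,g$ are smooth, with $\|\cdot\|_s\le1$, and $\sigma$ is a symmetric nonnegative $d\times d$ matrix.

(ii) For each $t$, $U(t,\cdot)$ is smooth and $\|U(t,\cdot)\|_s\le1$.

We denote this class of models by $\mathcal C_s$. The value function inherits smoothness from the coefficients, see [6], so the role of (ii) is to fix a normalisation.

The Kolmogorov equation [9, Proposition 2.1] and the chain rule along the flow $(\mu^\theta_t)$ give
$$J(\theta)-J(0)=\int_0^T\big\langle m_\theta\cdot\partial_\mu U(t,\mu_t^\theta)+\tfrac12|m_\theta|^2,\mu_t^\theta\big\rangle dt.$$
Hence
$$\partial_{\theta_j}J(0)=\int_0^T\big\langle w_j(t,\cdot)\cdot\partial_\mu U(t,\mu_t),\mu_t\big\rangle\,dt.\tag{2.3}$$
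This is [9, Theorem 3.1] for our models. Indeed
$$\partial_\mu U(t,\mu)(v)=\nabla_xV(t,v,\mu)+\int\partial_\mu V(t,x,\mu)(v)\,\mu(dx),$$
and the two summands produce the score term and the term $\mathcal H_\theta[V]$ respectively.

We now specify what a learner may do. A *rule* is a measurable non-anticipative control $\alpha_t=a(t,X_{\cdot\wedge t},\Upsilon)$, where $\Upsilon$ is an independent random seed private to the agent. We require $a$ to be Lipschitz in the path, uniformly in $(t,\Upsilon)$, and $\mathbb E\int_0^T|a(t,0,\Upsilon)|^2dt<\infty$. No bound is imposed on these constants.

In an *episode*, the learner chooses a starting time, a starting law and a rule, which the whole population follows. It observes the seed, states, actions and costs of one agent. It may revise the rule at the points of any finite time grid. All its choices may be randomised and may depend on everything observed so far. The true law $\mathbb P_{X_t}$ is neither observed nor passed to the rule.

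**Remark 2.1.** The offline and online algorithms of [9] feed the policy with an estimate of $\mathbb P_{X_t}$. With Gaussian actors of Lipschitz mean, they are learners in the above sense, whatever the critic, the temperature and the learning rates.

## 3 Minimax number of episodes

### 3.1 Sharp bounds for the critic and the actor

Let $N_{\rm critic}(\varepsilon)$ be the least $N$ such that, for every $(t,\mu)$, some learner using $N$ episodes returns a vector field $\widehat\Gamma$ with
$$\sup_{\mathcal C_s}\ \mathbb E\,\big\|\widehat\Gamma-\partial_\mu U(t,\mu)\big\|_{L^1(\mu)}\le\varepsilon.$$
This loss is the largest error in the integrand of (2.3) over all features bounded by one.

**Theorem 3.1.** *There is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$,*
$$N_{\rm critic}(\varepsilon)\asymp\varepsilon^{-\frac{2s+d+d_*}{s-1}}.$$
*The lower bound holds at $(t,\mu)=(0,\mathrm{Leb})$, with $\sigma,f,g$ known and independent of the measure.*

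Similarly, let $N_{\rm actor}(\varepsilon,D)$ be the least $N$ such that, for every $\mu_0$ and every $D$ features satisfying (2.2), some learner using $N$ episodes returns $\widehat G$ with
$$\sup_{\mathcal C_s}\ \mathbb E\,|\widehat G-\nabla J(0)|_1\le\varepsilon.$$

**Theorem 3.2.** *For $0<\varepsilon\le\varepsilon_0$ and $1\le D\le\varepsilon^{-d/(s-1)}$,*
$$N_{\rm actor}(\varepsilon,D)\asymp\varepsilon^{-\frac{2s}{s-1}}\;D\,\min\Big\{D,\ \varepsilon^{-\frac{d_*}{s-1}}\Big\}.$$
*The upper bound holds for all $D$.*

**Proof of Theorems 3.1 and 3.2.** See Appendices A.3 and B.3. $\square$

**Remark 3.1 (Comparisons).** Without interaction, $U(t,\cdot)$ is linear. Episodes started from Dirac masses then form a regression experiment, and $O(\varepsilon^{-(2s+d)/(s-1)})$ of them suffice [19]. Theorem 3.1 exceeds this by the factor $\varepsilon^{-d_*/(s-1)}$. With an exact critic, a Monte Carlo evaluation of (2.3) would need only $O(D\varepsilon^{-2})$ episodes.

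For example, let $s=d=2$. The critic needs $\varepsilon^{-7}$ episodes, against $\varepsilon^{-6}$ for regression. The gradient needs $D^2\varepsilon^{-4}$ episodes for $D\le\varepsilon^{-1}$, and $D\varepsilon^{-5}$ for $\varepsilon^{-1}\le D\le\varepsilon^{-2}$.

**Remark 3.2 (Origin of the exponent).** The following count guides both proofs. At resolution $\ell=\varepsilon^{1/(s-1)}$ there are $\ell^{-d}$ unknown bumps of height $\ell^s$. A population spread over $M$ atoms yields information $\ell^{2s}/M$ per episode, so $N\approx\ell^{-2s-d}M$. On the other hand, $M$ stratified atoms integrate a Lipschitz function with a random error $M^{-1/2-1/d}$ [2]. Keeping this error below $\ell$ requires $M\ge\ell^{-d_*}$.

**Remark 3.3 (Scope).** In the hard models, $\nabla_xV(t,\cdot,\mu_t)$ is known, so all the difficulty lies in $\mathcal H_\theta[V]$. Their volatility vanishes on part of the space, as [9] permits. The features in the lower bound of Theorem 3.2 are worst-case ones and depend on $\varepsilon$. Both theorems concern estimation, and we make no claim about regret.

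### 3.2 Stratified particle algorithm

Fix $t$, a known law $\mu$, a scale $\ell\in(0,1]$, and Borel fields $w_1,\dots,w_D$ on $\mathbb T$ satisfying (2.2). We estimate
$$G(\mu)=\big(\langle w_j\cdot\partial_\mu U(t,\mu),\mu\rangle\big)_{j\le D}.$$
A *query at $\nu$* is an episode started from $(t,\nu)$ with $\alpha=0$. Its total cost $Y$ has mean $U(t,\nu)$ and satisfies $|Y|\le T+1$.

Let $u_q=q/(s-1)$ for $1\le q\le s-1$, and let $\varpi_q$ be the Lagrange weights such that
$$\sum_q\varpi_qP(u_q)=P(0)\quad\text{for all polynomials of degree at most }s-2.\tag{3.1}$$
Given a family of laws $(\nu_y)_{y\in\mathbb R^n}$, draw $\zeta\in[-1,1]^n$ with independent coordinates of density $\frac{15}{16}(1-z^2)^2$. Let $Y_q$ be the answer to a query at $\nu_{u_q\ell\zeta}$, and set
$$\mathrm{Grad}(y\mapsto\nu_y)=\Big(\sum_q\frac{\varpi_qY_q}{u_q\ell}\Big)\Lambda(\zeta),\qquad\Lambda_i(\zeta)=\frac{4\zeta_i}{1-\zeta_i^2}.$$

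Finally, let $\rho=1/\lceil\ell^{-2/(d+2)}\rceil$ and $M=\rho^{-d}\asymp\ell^{-d_*}$. Cut $\mathbb T$ into $M$ cubes of side $\rho$, and split the restriction of $\mu$ to each cube $B$ into $\lceil M\mu(B)\rceil$ identical parts. This gives
$$\mu=\sum_{i\le M'}m_i\mu^i,\qquad M'\le2M,\quad m_i\le\rho^d,\tag{3.2}$$
where each $\mu^i$ is a probability measure carried by one cube.

**Algorithm 1.**

1. If $D\le M$, return $\widehat G=\mathrm{Grad}\big(y\mapsto(\mathrm{id}+\sum_jy_jw_j)_\#\mu\big)$.
2. Otherwise, draw independent particles $Z_i\sim\mu^i$ for $i\le M'$.
3. For each $q$, compute $(\hat g_{q,i})_i=\mathrm{Grad}\big(y\mapsto(1-u_q)\mu+u_q\sum_im_i\delta_{Z_i+y_i}\big)$, where $y\in(\mathbb R^d)^{M'}$.
4. Return $\widehat G_j=\sum_q\frac{\varpi_q}{u_q}\sum_i\hat g_{q,i}\cdot w_j(Z_i)$ for $j\le D$.

**Proposition 3.1.** *Under Assumption 2.1, Algorithm 1 uses at most $(s-1)^2$ episodes, and*
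$$|\mathbb E\widehat G-G(\mu)|_1\le C\ell^{s-1},\qquad\mathbb E|\widehat G|^2\le C\ell^{-2}\min\{D,M\}.$$

No regularity of $\mu$ or of the fields $w_j$ is required.

**Proof.** See Appendix B.2. $\square$

**Remark 3.4 (Restarts can be avoided).** Let $0<\tau<t$. Each agent can draw $Z\sim\nu$ from its seed and use $\alpha=(Z-X_{t-\tau})/\tau$ on $[t-\tau,t]$, and $\alpha=0$ otherwise. Then $\mathbb E|X_t-Z|\le C\sqrt\tau$, so the cost collected after $t$ has mean $U(t,\nu)+O(\sqrt\tau)$. For $t=0$, steer on $[0,\tau]$ and use $|U(\tau,\nu)-U(0,\nu)|\le C\sqrt\tau$. Algorithm 1 is linear in the answers, with integrable weights, and $\tau$ is arbitrary. Both upper bounds therefore also hold when every episode must start from $(0,\mu_0)$.

## 4 The uniformly elliptic case

Non-degenerate noise smooths the value function. In our construction it gains two derivatives, but the term $d_*$ remains.

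**Theorem 4.1.** *Consider the models satisfying Assumption 2.1(i) with $\sigma=I_d$ and $f=0$. For $N\ge C$ and every learner using $N$ episodes, one of these models satisfies*
$$\mathbb E\,\big\|\widehat\Gamma-\partial_\mu U(0,\mathrm{Leb})\big\|_{L^1(\mathrm{Leb})}\ge c\,N^{-\frac{s+1}{2s+d+d_*}}.$$

**Proof.** See Appendix A.4. $\square$

We do not claim that this last bound is sharp.

## Appendix A. Proofs of the lower bounds

### A.1 An interaction that vanishes under congestion

Take negative powers of two such that
$$\ell\le\lambda\le r\le\tfrac14,\qquad r^{d+2}\ge\ell^2.\tag{A.1}$$
Partition $[\frac18,\frac38)^d$ into cubes $R_i$ of side $r$. Subdivide these into blocks $B_1,\dots,B_p$ of side $\lambda$, where $p=(4\lambda)^{-d}$, and subdivide the blocks into cells of side $\ell$. We write $x_A$ for the lower corner of a cube $A$.

Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $|\psi|,|\nabla\psi|\le1$. Fix $\eta\in C_c^\infty((-\frac12,\frac32)^d;[0,1])$ equal to one on $[0,1]^d$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,2]$ and to zero on $[3,\infty)$. Define
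$$\Psi_j(x)=\sum_{\text{cells }A\subset B_j}\psi\Big(\frac{x-x_A}\ell\Big),\qquad\eta_i(x)=\eta\Big(\frac{x-x_{R_i}}r\Big),\qquad Q(\mu)=r^{-d}\sum_i\langle\eta_i,\mu\rangle^2.$$
The functional $Q$ measures congestion at scale $r$. For $\omega\in\{\pm1\}^p$ and a small constant $c_0\in(0,1]$, set
$$h_\omega=c_0\ell^s\sum_j\omega_j\Psi_j,\qquad F_\omega(\mu)=\chi(Q(\mu))\,\langle h_\omega,\mu\rangle.$$
Note that $F_\omega(\mu)$ depends only on the restriction of $\mu$ to $O=(0,\frac12)^d$. Let $\omega^j$ denote $\omega$ with its $j$-th sign reversed.

**Lemma A.1.** *The functional $F_\omega$ is smooth, and for all laws $\mu,\nu$:*

*(a) $\|F_\omega\|_s\le Cc_0$ and $|F_\omega(\mu)-F_\omega(\nu)|\le C\,\mathrm{TV}(\mu,\nu)$;*

*(b) $Q(\mathrm{Leb})\le1$, $F_\omega(\mathrm{Leb})=0$ and $\partial_\mu F_\omega(\mathrm{Leb})=\nabla h_\omega$;*

*(c) $\sum_j|F_\omega(\mu)-F_{\omega^j}(\mu)|^2\le12\,\ell^{2s}r^d$.*

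**Proof.** (a) It suffices to bound derivatives on $\{Q\le3\}$, where $\langle\eta_i,\mu\rangle\le\sqrt3\,r^{d/2}$. We have
$$\delta Q=2r^{-d}\sum_i\langle\eta_i,\mu\rangle\eta_i,\qquad\delta^2Q=2r^{-d}\sum_i\eta_i\otimes\eta_i,\qquad\delta^3Q=0.$$
The supports of the $\eta_i$ have bounded overlap. A derivative of order $k$ is therefore at most $Cr^{-d/2-k}$ if it comes from $\delta Q$, where $k\ge1$. It is at most $Cr^{-d-k}$ if it comes from $\delta^2Q$, where $k\ge2$. By (A.1), both bounds are at most $C\ell^{-k}$.

Derivatives of order $k\ge0$ of $\langle h_\omega,\mu\rangle$ are at most $Cc_0\ell^{s-k}$. By the chain and product rules, the same holds for $F_\omega$ when $k\le s$. Moreover $|\delta F_\omega|\le C\ell^sr^{-d/2}\le C$, which gives the bound in total variation.

(b) We have $Q(\mathrm{Leb})\le r^{-d}(4r)^{-d}(2r)^{2d}=1$ and $\int h_\omega=0$.

(c) The sum vanishes if $Q(\mu)\ge3$. Otherwise it is at most
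$$4\ell^{2s}\sum_j\mu(B_j)^2\le4\ell^{2s}\sum_i\mu(R_i)^2\le4\ell^{2s}r^dQ(\mu).\qquad\square$$

### A.2 Information carried by an episode

Consider models indexed by $\omega$ that share the same smooth $\sigma(x)$, the same $g(x)$ and $f=0$, with drift
$$b_\omega(x,\mu)=F_\omega(\mu)\,\sigma(x)\beta(x).\tag{A.2}$$
Here $\beta$ is a fixed smooth vector field with $|\beta|\le1$.

**Lemma A.2.** *Suppose that vectors $z^0,z^\omega\in\mathbb R^p$ and a number $\gamma>0$ satisfy $\omega_j(z_j^\omega-z_j^0)\ge\gamma/p$ for all $\omega,j$. If $N\le c\,p\,r^{-d}\ell^{-2s}$, then every output $\hat z$ of a learner using $N$ episodes satisfies $\max_\omega\mathbb E_\omega|\hat z-z^\omega|_1\ge\gamma/4$.*

**Proof.** *Step 1.* The same rule produces different population flows in different models, and we must check that strong controls cannot amplify this difference. Fix a starting time $t_0$, a starting law and a rule. Let $\nu_t^\omega$ be the resulting flow in model $\omega$, and put
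$$\Delta_j(t)=F_\omega(\nu_t^\omega)-F_{\omega^j}(\nu_t^{\omega^j}).$$
The state solves
$$dX_t=\alpha_tdt+\sigma(X_t)\big[F_\omega(\nu_t^\omega)\beta(X_t)dt+dW_t\big].$$
By Girsanov's theorem and uniqueness in law, the relative entropy between the laws of $(\Upsilon,X_{\cdot\wedge t})$ in models $\omega$ and $\omega^j$ is at most $\frac12\int_{t_0}^t\Delta_j^2$. This does not require $\sigma$ to be invertible. In particular,
$$\mathrm{TV}(\nu_t^\omega,\nu_t^{\omega^j})^2\le\frac14\int_{t_0}^t\Delta_j^2.$$
Insert $F_{\omega^j}(\nu_t^\omega)$ in the definition of $\Delta_j$. Lemma A.1(a) and (c) give
$$\sum_j\Delta_j(t)^2\le24\,\ell^{2s}r^d+C\int_{t_0}^t\sum_j\Delta_j^2.$$
By Gronwall's lemma, whatever the rule,
$$\sum_j\Delta_j(t)^2\le C\ell^{2s}r^d.\tag{A.3}$$

*Step 2.* Let $\mathbf P_\omega$ be the law of all observations and of the learner's randomness. Condition on the history at a revision time, including the newly chosen rule. The rules used so far in the episode concatenate into a single fixed rule, so (A.3) holds on the next interval. The conditional relative entropy of the next piece of trajectory is again at most $\frac12\int\Delta_j^2$ over that interval. The chain rule for relative entropy yields
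$$\sum_j\mathrm{KL}(\mathbf P_\omega\,\|\,\mathbf P_{\omega^j})\le CN\ell^{2s}r^d.$$
For $c$ small, the average of $\mathrm{TV}(\mathbf P_\omega,\mathbf P_{\omega^j})$ over $(\omega,j)$ is thus at most $1/2$.

*Step 3.* Let $\hat\omega_j$ be the sign of $\hat z_j-z_j^0$, with ties broken arbitrarily. Its error probabilities under $\omega$ and $\omega^j$ add up to at least $1-\mathrm{TV}(\mathbf P_\omega,\mathbf P_{\omega^j})$. On average over $\omega$, the expected number of wrong signs is therefore at least $p/4$. Each contributes at least $\gamma/p$ to $|\hat z-z^\omega|_1$. $\square$

From now on, $\ell$ is small and $r$ is the smallest power of two not less than $\max\{\lambda,\ell^{2/(d+2)}\}$. Then (A.1) holds, and Lemma A.2 applies when
$$N\le c\,\ell^{-2s}\,p\,\min\{p,\ell^{-d_*}\}.\tag{A.4}$$
We use the features $w_j=\ell\nabla\Psi_j$. They have disjoint supports and satisfy (2.2).

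### A.3 Lower bounds in Theorems 3.1 and 3.2

*Step 1: the models.* Let $\varsigma$ be a smooth 1-periodic function, zero on $[0,\frac12]$ and positive on $(\frac12,1)$, with $\|\varsigma\|_s\le1$. Let $g$ be a smooth 1-periodic function of $x_1$ with $g'>0$ on $[\frac12,1]$. In (A.2), take $\sigma(x)=\varsigma(x_1)I_d$ and $\beta=e_1$.

Under $\alpha=0$, agents with $x_1\in[0,\frac12]$ do not move. By continuity and pathwise uniqueness, the others never enter the interior of this strip. The restriction of the law to $O$ is thus constant in time, and so is the value of $F_\omega$. Consequently
$$U(t,\mu)=\int\phi\big(t,x_1,F_\omega(\mu)\big)\,\mu(dx),\qquad\phi(t,y,a)=\mathbb E\,g(\Xi_T),\tag{A.5}$$
where $d\Xi=\varsigma(\Xi)(a\,d\tau+dW^1)$ and $\Xi_t=y$.

The function $\phi$ does not depend on $\ell$ or $\omega$. Its derivatives in $(y,a)$ of each order are bounded for $|a|\le1$. By Lemma A.1(a), after choosing $c_0$ small and multiplying $g$ by a small constant, all these models belong to $\mathcal C_s$.

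*Step 2: the derivative.* Take $\mu_0=\mathrm{Leb}$. Then $F_\omega(\mu_t)=0$, the flow $\mu_t$ does not depend on $\omega$, and it coincides with $\mathrm{Leb}$ on $O$. Differentiating (A.5) gives
$$\partial_\mu U(t,\mu_t)(v)=\partial_y\phi(t,v_1,0)e_1+\kappa(t)\nabla h_\omega(v),\qquad\kappa(t)=\int\partial_a\phi(t,x_1,0)\,\mu_t(dx).$$
By variation of constants,
$$\partial_a\Xi_T=\int_t^T\frac{\mathcal E_T}{\mathcal E_\tau}\,\varsigma(\Xi_\tau)\,d\tau,$$
where $\mathcal E=\partial_y\Xi$ is a positive stochastic exponential. This quantity vanishes if $y\in[0,\frac12]$. If $y\in(\frac12,1)$ and $t<T$, it is positive and $g'(\Xi_T)>0$. Hence $\kappa$ is continuous and nonnegative, with $\kappa(0)>0$. Furthermore,
$$\langle w_j\cdot\partial_\mu U(t,\mu_t),\mu_t\rangle=z_j^0(t)+c_04^{-d}\|\nabla\psi\|_{L^2}^2\,\kappa(t)\,\frac{\ell^{s-1}}p\,\omega_j,\tag{A.6}$$
with $z^0(t)$ independent of $\omega$.

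*Step 3: the critic.* Take $\lambda=\ell$, so that $p\asymp\ell^{-d}$. An estimator $\widehat\Gamma$ gives estimates $\hat z_j=\int w_j\cdot\widehat\Gamma$ of (A.6) at $t=0$. By (2.2), their $\ell^1$ error is at most the $L^1$ error of $\widehat\Gamma$. Lemma A.2 applies with $\gamma=c\ell^{s-1}$. Choose $\ell$ so that $\varepsilon<\gamma/4\le C\varepsilon$. Then (A.4) gives the lower bound of Theorem 3.1.

*Step 4: the actor.* Integrate (A.6) in time and use (2.3). This again gives $\gamma=c\ell^{s-1}$, and we choose $\ell$ in the same way. Then $D\le C\ell^{-d}$. Let $\lambda$ be the smallest power of two in $[\ell,\frac14]$ with $(4\lambda)^{-d}\le D$, so that $p\le D\le Cp$. Set $w_j=0$ for $j>p$. Now (A.4) gives the lower bound of Theorem 3.2. $\square$

### A.4 Proof of Theorem 4.1

Take $\lambda=\ell$, $\sigma=I_d$, $\beta(x)=\cos(2\pi x_1)e_1$ and $g(x)=c_1\sin(2\pi x_1)$. Assumption 2.1(i) holds for small $c_0,c_1>0$.

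*Step 1.* Let $(P_\tau)$ be the Brownian semigroup on $\mathbb T$, and let $\vartheta=2\pi\int h_\omega\sin(2\pi x_1)\,dx=O(\ell^s)$. Define
$$\kappa(t)=\pi c_1e^{-(2\pi^2-\vartheta)(T-t)},\qquad\varphi_t=P_{T-t}g+\int_0^{T-t}\kappa(t+\tau)P_\tau h_\omega\,d\tau.$$
Then $\partial_t\varphi+\frac12\Delta\varphi+\kappa h_\omega=0$ and $\varphi_T=g$. Moreover $\int\beta\cdot\nabla\varphi_t\,dx=\kappa(t)$, because both sides solve $y'=2\pi^2y-\vartheta\kappa$ with $y(T)=\pi c_1$.

Let $\nu_t$ be the uncontrolled flow started from $\nu$, and put $\iota=\mathrm{TV}(\nu,\mathrm{Leb})$. Comparison with Brownian motion by Girsanov's theorem gives
$$\mathrm{TV}(\nu_t,\mathrm{Leb})\le\iota+\frac12\Big(\int_0^tF_\omega(\nu_\tau)^2d\tau\Big)^{1/2}.$$
By Lemma A.1 and Gronwall's lemma, the left side is at most $C\iota$. For small $\iota$ we thus have $Q(\nu_t)\le2$ and $F_\omega(\nu_t)=\langle h_\omega,\nu_t\rangle$. Itô's formula yields
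$$U(0,\nu)-\langle\varphi_0,\nu\rangle=\int_0^T\langle h_\omega,\nu_t-\mathrm{Leb}\rangle\,\langle\beta\cdot\nabla\varphi_t,\nu_t-\mathrm{Leb}\rangle\,dt=O(\iota^2).$$
Therefore $\partial_\mu U(0,\mathrm{Leb})=\nabla\varphi_0$.

*Step 2.* Integration by parts in $\tau$ gives
$$-\tfrac12\Delta\varphi_0=-\tfrac12\Delta P_Tg+\kappa(0)h_\omega-\kappa(T)P_Th_\omega+\int_0^T\kappa'(\tau)P_\tau h_\omega\,d\tau.$$
The function $h_\omega$ has mean zero on every cell, and the gradient of the heat kernel has $L^1$ norm at most $C\tau^{-1/2}$. The $L^1$ Poincaré inequality on each cell then gives $|P_\tau h_\omega|\le C\ell^{s+1}\tau^{-1/2}$. It follows that
$$\int w_j\cdot\nabla\varphi_0=-\ell\int\Psi_j\Delta\varphi_0=z_j^0+2c_0\kappa(0)\|\psi\|_{L^2}^2\,\ell^{s+1+d}\,\omega_j+O(\ell^{s+2+d}),$$
with $z^0$ independent of $\omega$ and $\kappa(0)\ge c$. For small $\ell$, Lemma A.2 applies with $\gamma=c\ell^{s+1}$. Taking $\ell\asymp N^{-1/(2s+d+d_*)}$ subject to (A.4) concludes the proof. $\square$

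## Appendix B. Proofs of the upper bounds

We omit the time variable when it is fixed, and use three elementary facts.

**(F1)** If $\|\Phi\|_k\le C$, $1\le j\le k$, and $\xi_1,\dots,\xi_j$ have mass zero, then
$$|\langle\delta^j\Phi(\nu),\xi_1\otimes\dots\otimes\xi_j\rangle|\le C\prod_i\|\xi_i\|.$$
This follows by applying the definition of $\|\cdot\|$ in one variable at a time.

**(F2)** Let $X$ be a random point and $E_1,\dots,E_n$ random vectors with $\sum_i|E_i|\le C$. Then $\varphi(y)=U(\mathrm{Law}(X+\sum_iy_iE_i))$ satisfies
$$|\nabla^j\varphi(y)[y^1,\dots,y^j]|\le C\prod_i|y^i|_\infty,\qquad j\le s.$$
Indeed, the chain rule gives one term for each partition of $\{1,\dots,j\}$. Each term is the expectation of a derivative of $U$ of order $j$, applied to $j$ displacements.

**(F3)** If $|H|\le Ch^k$ and $|H^{(k)}|\le C$ on $[-h,h]$, with $k\ge2$, then $|H'(0)|\le Ch^{k-1}$. Indeed, the Taylor polynomial of degree $k-1$ of $H(h\,\cdot)$ is $O(h^k)$ on $[-1,1]$, and hence so are its coefficients.

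### B.1 Expansion under independent perturbations

A direct Taylor expansion at a stratified sample leaves a remainder of order $\rho^k$. The next lemma improves it to $\ell^k$ when $k$ is even.

**Lemma B.1.** *Let $2\le k\le s$ be even and $\|\Phi\|_k\le C$. Let $\xi_0,\dots,\xi_n$ be signed measures of mass zero, with $\xi_0$ deterministic and $\xi_1,\dots,\xi_n$ independent and centred. Assume that $\|\xi_i\|\le a_i$ for numbers with $\sum_{i\ge0}a_i^2\le h^2$. Assume also that $\mu+\sum_it_i\xi_i$ is a probability measure whenever $0\le t_i\le t_0\le1$. Then there is a polynomial $P$ of degree at most $k-1$, with $P(0)=\Phi(\mu)$ and $P'(0)=\langle\delta\Phi(\mu),\xi_0\rangle$, such that*
$$\Big|\mathbb E\,\Phi\Big(\mu+u\sum_{i\ge0}\xi_i\Big)-P(u)\Big|\le Ch^k,\qquad0\le u\le1.$$

**Proof.** *Step 1.* On the convex set $\{0\le t_i\le t_0\le1\}$, define $H(\mathbf t)=\mathbb E\,\Phi(\mu+\sum_it_i\xi_i)$. By independence and centring, $\partial_iH=0$ on the face $\{t_i=0\}$ for every $i\ge1$.

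Let $\Pi$ be the Taylor polynomial of $H$ of degree $k-1$ at the origin, and set $P(u)=\Pi(u,\dots,u)$. Then $P(0)$ and $P'(0)$ are as stated. The restriction of $\partial_i\Pi$ to $\{t_i=0\}$ is a Taylor polynomial of the zero function. So $R=H-\Pi$ also satisfies $\partial_iR=0$ on this face. By (F1) and Taylor's formula,
$$|\partial_{i_1}\cdots\partial_{i_j}R(\mathbf t)|\le Ca_{i_1}\cdots a_{i_j}\Big(\sum_{i\ge0}a_it_i\Big)^{k-j},\qquad0\le j\le k.\tag{B.1}$$

*Step 2.* Fix $u$. For $A\subset\{1,\dots,n\}$, write $R[A]=R(u,u\mathbf 1_A)$. For $I$ disjoint from $A$, set
$$\Delta_IR[A]=\sum_{I'\subset I}(-1)^{|I\setminus I'|}R[A\cup I'].$$
Apply Taylor's formula in each variable of $I$. The first-order terms vanish by Step 1, so for $|I|\le k/2$,
$$\Delta_IR[A]=\int_{[0,u]^I}\prod_{i\in I}(u-t_i)\ \Big(\prod_{i\in I}\partial_i^2\Big)R\Big(u,\ u\mathbf 1_A+\sum_{i\in I}t_ie_i\Big)\prod_{i\in I}dt_i.\tag{B.2}$$

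*Step 3.* We have $R[\{1,\dots,n\}]=R[\emptyset]+\sum_i\Delta_{\{i\}}R[\{1,\dots,i-1\}]$. Applying this telescoping identity $k/2$ times in all gives
$$R[\{1,\dots,n\}]=\sum_{|I|<k/2}\Delta_IR[\emptyset]+\sum_{|I|=k/2}\Delta_IR\big[\{1,\dots,\min I-1\}\big].$$
In the first sum, only the coordinates in $I\cup\{0\}$ are nonzero in (B.2), so $\sum_ia_it_i\le kh$. In the second sum, (B.1) is used with $j=k$. Every term is thus at most $Ch^{k-2|I|}\prod_{i\in I}a_i^2$. Since $\sum_{|I|=j}\prod_{i\in I}a_i^2\le h^{2j}$, the total is at most $Ch^k$. $\square$

### B.2 Proof of Proposition 3.1

*Step 1: the subroutine.* Let $\varphi(y)=U(\nu_y)$ be of the form (F2), and let $\hat g=\mathrm{Grad}(y\mapsto\nu_y)$. The variables $\Lambda_i(\zeta)$ are independent, centred and of finite variance. Each is minus the logarithmic derivative of the density of $\zeta_i$. Integration by parts gives
$$\mathbb E\hat g=\sum_q\varpi_q\,\mathbb E\nabla\varphi(u_q\ell\zeta).$$
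By (F2), the $(s-1)$-th derivative of $u\mapsto\nabla\varphi(u\ell\zeta)\cdot y$ is at most $C\ell^{s-1}|y|_\infty$. Using (3.1) and the boundedness of the answers, we get
$$|(\mathbb E\hat g-\nabla\varphi(0))\cdot y|\le C\ell^{s-1}|y|_\infty,\qquad\mathbb E(\hat g\cdot y)^2\le C\ell^{-2}|y|^2.\tag{B.3}$$
The family in line 1 of Algorithm 1 is of this form, with $\nabla\varphi(0)=G(\mu)$. This proves the proposition when $D\le M$.

*Step 2: reduction when $D>M$.* Given $Z$, the families in line 3 are also of the form (F2). Apply (B.3) with $y=(w_j(Z_i))_i$. By (2.2),
$$\mathbb E|\widehat G|^2\le C\ell^{-2}\sum_i\sum_j\mathbb E|w_j(Z_i)|^2\le C\ell^{-2}M.$$

For the bias, fix $e\in\{\pm1\}^D$ and put $w=\sum_je_jw_j$, so that $|w|\le1$. Let $\bar\mu=\sum_im_i\delta_{Z_i}$ and
$$A(u)=\mathbb E\big\langle w\cdot\partial_\mu U\big((1-u)\mu+u\bar\mu\big),\bar\mu\big\rangle.$$
Then $A(0)=e\cdot G(\mu)$, and (B.3) gives $e\cdot\mathbb E\widehat G=\sum_q\varpi_qA(u_q)+O(\ell^{s-1})$. It remains to prove that
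$$\Big|\sum_q\varpi_qA(u_q)-A(0)\Big|\le C\ell^{s-1}.\tag{B.4}$$
By (3.2) and the choice of $\rho$,
$$\sum_i(m_i\rho)^2\le\rho^{d+2}\le\ell^2,\qquad\ell\le2\rho.\tag{B.5}$$

*Step 3: $s$ odd.* Condition on $Z_i=z$. Apply Lemma B.1 with $k=s-1$ to $\Phi(\nu)=w(z)\cdot\partial_\mu U(\nu)(z)$. Take $\xi_0=m_i(\delta_z-\mu^i)$ and the centred measures $m_j(\delta_{Z_j}-\mu^j)$ for $j\ne i$. By (B.5), we may take $h=C\ell$. The polynomial has degree at most $s-2$, so (3.1) gives
$$\sum_q\varpi_q\,\mathbb E\big[\Phi((1-u_q)\mu+u_q\bar\mu)\mid Z_i=z\big]=\Phi(\mu)+O(\ell^{s-1}).$$
Integrating against $m_i\mu^i(dz)$ and summing over $i$ proves (B.4).

*Step 4: $s$ even.* Here we apply the lemma to $U$ itself and differentiate afterwards. Let $S_\tau=\mathrm{id}+\tau w$ for $|\tau|\le\ell$, and define
$$H(\tau)=\sum_q\frac{\varpi_q}{u_q}\Big[\mathbb E\,U\big((1-u_q)\mu+u_qS_{\tau\#}\bar\mu\big)-U(\mu)\Big]-\langle\delta U(\mu),S_{\tau\#}\mu-\mu\rangle.$$
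Use Lemma B.1 with $k=s$ and
$$\xi_0=S_{\tau\#}\mu-\mu,\qquad\xi_i=m_iS_{\tau\#}(\delta_{Z_i}-\mu^i).$$
The positivity condition holds because
$$\mu+\sum_{i\ge0}t_i\xi_i=(1-t_0)\mu+\sum_{i\ge1}m_iS_{\tau\#}\big((t_0-t_i)\mu^i+t_i\delta_{Z_i}\big).$$
Also $\|\xi_0\|\le\ell$ and $\|\xi_i\|\le m_i(\sqrt d\,\rho+2\ell)$, so (B.5) again allows $h=C\ell$.

The polynomial $(P(u)-P(0))/u$ has degree at most $s-2$, and (3.1) yields $|H(\tau)|\le C\ell^s$. By (F2), applied also to the linear functional $\langle\delta U(\mu),\cdot\rangle$, we have $|H^{(s)}|\le C$. Then (F3) gives $|H'(0)|\le C\ell^{s-1}$. Since $H'(0)=\sum_q\varpi_qA(u_q)-A(0)$, this proves (B.4). $\square$

### B.3 Upper bounds in Theorems 3.1 and 3.2

Set $n=\lceil\ell^{-2s}D\min\{D,M\}\rceil$. By Proposition 3.1, the average $\bar G$ of $n$ independent runs of Algorithm 1 satisfies
$$\mathbb E|\bar G-G(\mu)|_1\le C\ell^{s-1}+C\ell^{-1}\sqrt{D\min\{D,M\}/n}\le C\ell^{s-1}.\tag{B.6}$$
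For each theorem we obtain an error $C\ell^{s-1}$ with $Cn$ episodes. It then suffices to take $1/\ell$ an integer and $\ell^{s-1}\asymp\varepsilon$ small enough.

*Step 1: the critic.* Cut $\mathbb T$ into cubes of side $\ell$. On a cube $B$ with $\mu(B)>0$, the vector polynomials of degree at most $s-2$ form a subspace of $L^1(\mu|_B)$ of dimension at most some $k_0=k_0(d,s)$. Its unit sphere has a $\frac12$-net with at most $5^{k_0}$ elements. To each element $P$ of the net, attach the field $5^{-k_0}\mathbf 1_BP/|P|$, with $0/0=0$. This gives $D\le C\ell^{-d}$ Borel fields satisfying (2.2).

Let $\mathcal A\Gamma=(\langle w_j\cdot\Gamma,\mu\rangle)_j$. Then $|\mathcal A\Gamma|_1\le\|\Gamma\|_{L^1(\mu)}$ for every $\Gamma$. The net property gives $\|P\|_{L^1(\mu)}\le2\cdot5^{k_0}|\mathcal AP|_1$ for every piecewise polynomial $P$ of the above degree.

Let $\widehat\Gamma$ be a measurably chosen minimiser of $|\mathcal AP-\bar G|_1$ over these $P$. The piecewise Taylor polynomial $P^*$ of $\partial_\mu U(\mu)$ has uniform error at most $C\ell^{s-1}$. Hence
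$$\|\widehat\Gamma-P^*\|_{L^1(\mu)}\le C|\mathcal AP^*-\bar G|_1\le C\ell^{s-1}+C|\bar G-G(\mu)|_1.$$
By (B.6), the risk of $\widehat\Gamma$ is at most $C\ell^{s-1}$, and $n\le C\ell^{-2s-d-d_*}$. This proves Theorem 3.1.

*Step 2: estimating the flow.* In Theorem 3.2 the laws $\mu_t$ are unknown. Run $n$ episodes from $(0,\mu_0)$ with $\alpha=0$, and let $\hat\mu_t$ be the empirical law of the observed states $X_t^1,\dots,X_t^n$. Write $G_t$ for the map $G$ associated with $U(t,\cdot)$ and $w_j(t,\cdot)$. We claim that
$$\mathbb E|G_t(\hat\mu_t)-G_t(\mu_t)|_1\le C\sqrt{D/n}\le C\ell^s.\tag{B.7}$$

By (F1), replacing one sample changes $\partial_\mu U(t,\hat\mu_t)$ by at most $C/n$ uniformly. By (2.2), it changes $G_t(\hat\mu_t)$ by at most $C/n$ in $\ell^1$, and so in $\ell^2$. The Efron-Stein inequality, summed over coordinates, gives
$$\mathbb E|G_t(\hat\mu_t)-\mathbb EG_t(\hat\mu_t)|^2\le C/n.$$

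For the bias, take $e$, $w$ and $S_\tau$ as in Appendix B.2, and set
$$H(\tau)=\mathbb E\,U(t,S_{\tau\#}\hat\mu_t)-U(t,S_{\tau\#}\mu_t).$$
Apply Lemma B.1 at the law $S_{\tau\#}\mu_t$, with $k=2$, $\xi_0=0$ and $\xi_i=S_{\tau\#}(\delta_{X_t^i}-\mu_t)/n$. It gives $|H|\le C/n$, while $|H''|\le C$ by (F2). By (F3) with $h=n^{-1/2}$,
$$|e\cdot(\mathbb EG_t(\hat\mu_t)-G_t(\mu_t))|=|H'(0)|\le Cn^{-1/2}.$$
As $e$ is arbitrary, (B.7) follows.

*Step 3: the actor.* Repeat the following $n$ times independently: draw $t$ uniformly in $[0,T]$, run Algorithm 1 at $(t,\hat\mu_t)$ with the fields $w_j(t,\cdot)$, and multiply the output by $T$. Conditionally on the data of Step 2, the computation (B.6) shows that the average of these outputs has expected $\ell^1$ distance at most $C\ell^{s-1}$ from $\int_0^TG_t(\hat\mu_t)\,dt$. By (B.7) and (2.3), its expected distance from $\nabla J(0)$ is at most $C\ell^{s-1}$. This proves Theorem 3.2. $\square$

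## References

[1] A. Alabdulkareem and J. Honorio. Information-theoretic lower bounds for zero-order stochastic gradient estimation. arXiv:2003.13881.

[2] N. S. Bakhvalov. On the approximate calculation of multiple integrals (1959). English translation in *J. Complexity* 31, 2015.

[3] E. Bayraktar, M. Hernandez, Q. Yan and Y. Zhu. Policy gradient for continuous-time mean-field control. arXiv:2605.20718.

[4] D. Belomestny, M. Podolskij and S.-Y. Zhou. On nonparametric estimation of the interaction function in particle system models. arXiv:2402.14419.

[5] R. Carmona and F. Delarue. *Probabilistic Theory of Mean Field Games with Applications I*. Springer, 2018.

[6] J.-F. Chassagneux, L. Szpruch and A. Tse. Weak quantitative propagation of chaos via differential calculus on the space of measures. arXiv:1901.02556.

[7] Z. Cheng, X. Guo, H. Pham and Y. Zhang. Actor-critic learning for extended mean field control with deterministic policies. arXiv:2607.11005.

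[8] L. Della Maestra and M. Hoffmann. Nonparametric estimation for interacting particle systems: McKean-Vlasov models. arXiv:2011.03762.

[9] N. Frikha, M. Germain, M. Laurière, H. Pham and X. Song. Actor-critic learning for mean-field control in continuous time. arXiv:2303.06993.

[10] J. Huang, N. He and A. Krause. Model-based RL for mean-field games is not statistically harder than single-agent RL. arXiv:2402.05724.

[11] A. Jamal, S. Mekkaoui, Y. Hafsi and H. Pham. Randomized transport maps for model-free policy-gradient mean-field control. arXiv:2610.11619.

[12] Y. Jia and X. Y. Zhou. Policy gradient and actor-critic learning in continuous time and space: theory and algorithms. *J. Mach. Learn. Res.* 23, 2022.

[13] H. Lam, H. Li and X. Zhang. Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations. arXiv:2007.04443.

[14] T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn and A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.

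[15] M. Meunier, H. Pham and C. Reisinger. Model-free policy gradient for discrete-time mean-field control. arXiv:2601.11217.

[16] H. Pham and X. Warin. Actor critic learning algorithms for mean-field control with moment neural networks. arXiv preprint, 2023.

[17] B. T. Polyak and A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.* 26, 1990.

[18] J. C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control* 37, 1992.

[19] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1982.

[20] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[21] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276.
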